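\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}

\title{A Short Proof of the Data Rate Bound for Distributed Consensus of
High Order Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about digital networks is how many bits the agents have to
exchange in order to agree. Qiu, Xie and Hong studied it for single-input
agents whose state matrix is a real Jordan block of order $2m$ with nonreal
poles on the unit circle, whose first state variable alone is measured, and
whose initial states have a known bound. Counting the zero symbol as free, they
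proved that an explicit number of bits between $m$ and $2m$ gives exponential
consensus when the gain is small enough. Their network is fixed; it contains a
spanning tree if $m=1$, and is undirected and connected if $m\ge2$. In this
paper we give a short proof of their result, with their encoder, control law,
gains and convergence rate. The Cayley--Hamilton theorem replaces the
combinatorial part of the original proof, and one scalar partial fraction
expansion replaces the analysis of perturbed eigenvectors. With another choice
of gain, the same proof covers directed networks containing a spanning tree for
every $m$.
\end{abstract}

\section{Introduction}

Agents that communicate over digital channels can send only finitely many
symbols per step, so a consensus protocol for them must include a quantizer and
a coding scheme. Integer-valued gossip algorithms were analyzed in
\cite{kashyap}. Li, Fu, Xie and Zhang \cite{li2011} combined a finite-level
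quantizer with an exponentially decaying scale, and showed that one bit
suffices for single integrators on a connected undirected network. Finite data
rates for general linear agents were obtained in \cite{you} with measured
states and in \cite{meng} with measured outputs.

Small explicit rates are known for particular dynamics: two bits for double
integrators \cite{li2012}, and $n$ bits for integrators of order $n$
\cite{qiuint}. Qiu, Xie and Hong \cite{qxh} then treated oscillators of order
$2m$ with poles $e^{\pm\jmath\theta}$, $\sin\theta\ne0$. They proved that a
quantizer with $2M+1$ levels suffices whenever
\begin{equation}\label{old}
M\ge 2^{m-1}(1+|\cos\theta|)^m-\tfrac12 ,
\end{equation}
on a network with a spanning tree if $m=1$ \cite[Theorem 3.1]{qxh}, and on a
connected undirected network if $m\ge2$ \cite[Theorem 4.1]{qxh}. Later work
\cite{ran} reaches practical output consensus of continuous-time
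strict-feedback agents with one bit, but concerns a different model and
protocol. We know of no proof of the two theorems besides the original one.

In this paper we prove both theorems by a single short argument, which uses no
lemma of \cite{qxh}. Two improvements come with it. The right side of
\eqref{old} can be replaced by $\lfloor2^{m-1}(1+|\cos\theta|)^m\rfloor$, so
that three levels suffice for harmonic oscillators at every frequency with
$\sin\theta\ne0$. Moreover, after a change of gain, the bound holds for all $m$
on directed networks with a spanning tree, which the design of \cite{qxh} does
not cover in general.

Most of the work in \cite{qxh} goes into two computations, and we need neither.
The first finds the coefficients of the output predictor through binomial
identities. Up to sign these are the coefficients of the characteristic
polynomial, and their sum is bounded in three lines. The second estimates the
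powers of a closed-loop matrix entry by entry, through Puiseux series for its
eigenvectors and the cofactors of the eigenvector matrix. However, only the
control input needs a bound that is uniform in the gain. By controllability
this bound reduces to one scalar impulse response, which is a sum of residues.

Several ingredients are inherited. The protocol, the two scales of the
closed-loop eigenvalues with their leading terms, and the idea that a small
input costs no bits are due to \cite{qxh}, where the predictor identity is also
noted for $m=1$. Proving nonsaturation by induction follows \cite{li2011,qxh}.
Our gain for directed networks is a low-gain design in the sense of \cite{lin};
designs of this kind are known to synchronize weakly unstable agents when there
is no quantization \cite{stoorvogel}.

Section \ref{sec:problem} describes the model. Section \ref{sec:main} contains
the protocol, two lemmas and the theorem. Section \ref{sec:example} evaluates
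the bound in an example, and Section \ref{sec:end} concludes. The first lemma
is proved in the Appendix.

As for notation, $\|\cdot\|$ is the infinity-norm of a column vector or the
induced norm of a matrix; for a row it is thus the sum of the moduli of the
entries. We write $\jmath=\sqrt{-1}$, $\otimes$ for the Kronecker product, and
$\mathbf 1_N$ for the vector of $N$ ones. An empty product equals $1$.

\section{Problem Formulation}\label{sec:problem}

Let $m\ge1$, $n=2m$ and $\sin\theta\neq0$. Agents $i=1,\dots,N$, with $N\ge2$,
obey
\begin{equation}\label{plant}
x^i(t+1)=Ax^i(t)+bu_i(t),\qquad y_i(t)=cx^i(t),
\end{equation}
where $b=[0,\dots,0,1]^T\in\R^n$, $c=[1,0,\dots,0]$, and
\[
A=\begin{bmatrix}Q&I_2&&\\&Q&\ddots&\\&&\ddots&I_2\\&&&Q\end{bmatrix}
\in\R^{n\times n},\qquad
Q=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.
\]
Put $\omega=e^{\jmath\theta}$. Up to scalars, the right eigenvectors of $A$ are
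$[1,\pm\jmath,0,\dots,0]^T$ and the left ones are $[0,\dots,0,1,\mp\jmath]$.
By the PBH test \cite{chen}, $(A,c)$ is observable and $(A,b)$ is controllable.

The network is a fixed weighted graph, in which $g_{iv}>0$ if agent $i$
receives from agent $v\ne i$, and $g_{iv}=0$ otherwise. It is undirected if
$g_{iv}=g_{vi}$ for all $i,v$. Its Laplacian $L$ is defined by
$(L\xi)_i=\sum_v g_{iv}(\xi_i-\xi_v)$. All our graphs contain a spanning tree,
meaning that some node has a directed path to every other node. It is standard
\cite{ren} that $\lambda_1=0$ is then an algebraically simple eigenvalue of
$L$, with eigenvector $\mathbf 1_N$, and that the other eigenvalues can be
ordered so that $0<\re\lambda_2\le\dots\le\re\lambda_N$.

The quantizer $q_t$ rounds to the nearest integer in $[-M(t),M(t)]$, with ties
rounded away from zero, where $M(t)$ is a positive integer. Hence
\begin{equation}\label{unsat}
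|q_t(d)-d|\le\tfrac12\quad\text{whenever}\quad |d|\le M(t)+\tfrac12 ,
\end{equation}
in which case we call it unsaturated. As in \cite{qxh}, the zero symbol is
conveyed by silence, so a message takes $\lceil\log_2(2M(t))\rceil$ bits.
Consensus at the rate $O(\gamma^t)$ means that
$\|x^i(t)-x^j(t)\|=O(\gamma^t)$ as $t\to\infty$ for all $i,j$.

\section{Harmonic Oscillator and Higher-order Cases}\label{sec:main}

All orders are handled together. We first recall the protocol, then state one
lemma on the closed loop and one on the predictor, and finally combine them by
induction.

\subsection{Encoding-decoding scheme and distributed control law}

Let $\cO$ be the matrix with rows $c,cA,\dots,cA^{n-1}$, and let
$S=A^{n-1}\cO^{-1}$. In the absence of inputs, $S$ maps the last $n$ outputs to
the present state. Let $p(t)=p_0\gamma^t$. The encoder of \cite{qxh} predicts
$y_i(t)$ by $\pi_i(t)=0$ for $1\le t\le n$ and by
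$\pi_i(t)=cA\hat x^i(t-1)$ for $t>n$, and computes
\begin{equation}\label{encoder}
\begin{gathered}
d_i(t)=\frac{y_i(t)-\pi_i(t)}{p(t-1)},\qquad s_i(t)=q_t(d_i(t)),\qquad
\hat y_i(t)=\pi_i(t)+p(t-1)s_i(t),\qquad t\ge1,\\
\hat x^i(t)=S\,[\hat y_i(t-n+1),\dots,\hat y_i(t)]^T,\qquad t\ge n.
\end{gathered}
\end{equation}
Only $s_i(t)$ is transmitted. Each receiver runs the same recursion for
$\pi_i$, $\hat y_i$ and $\hat x^i$, and so obtains the same estimates. The
control law is
\begin{equation}\label{control}
u_i(t)=0\quad(t<n),\qquad
u_i(t)=k\sum_v g_{iv}\,[\hat x^v(t)-\hat x^i(t)]\quad(t\ge n).
\end{equation}

We describe the gain by a real polynomial $f(w)=\sum_{j=1}^m f_jw^{j-1}$,
setting
\begin{equation}\label{gain}
k=[k_1,\dots,k_n]=[\,f_1\beta Q^m,\ f_2\beta Q^{m-1},\ \dots,\ f_m\beta Q\,],
\qquad \beta=[0,1].
\end{equation}
There are two choices of $f$. Each has a fixed parameter $h>0$ and a small
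parameter $\eps>0$, and each gives $\|k\|=O(\eps)$.

\emph{Case U.} The graph is undirected and connected, $m\ge2$,
$h\le\lambda_2$, and
\[
f(w)=\eps\Big[aw^{m-1}+\prod_{r=1}^{m-2}(w+r\eps)\Big],\qquad
H=\frac{(m-1)(m-2)}2,\qquad a=1+\frac{2H+4}{h}.
\]

\emph{Case D.} The graph is directed and contains a spanning tree, $m\ge1$, and
\[
f(w)=\frac{\eps}{h}\prod_{r=1}^{m-1}(w+r\eps).
\]
Here $h$ is such that, for each $i\ge2$, the zeros of
$P_i(z)=2hz^m+\lambda_i\prod_{r=1}^{m-1}(z+r)$ are simple and have real parts
at most $-1/2$. For $m=1$ this says that $h\le\re\lambda_2$. For any $m$ it
holds when $h$ is small enough. Indeed, as $h\to0$, there are $m-1$ zeros
tending to $-1,\dots,-(m-1)$. The real part of the last zero then tends to
$-\infty$, because the zeros sum to $-\lambda_i/(2h)$.

\begin{rem}\label{same}
For $m=1$, Case D gives $k=(\eps/h)[-\sin\theta,\cos\theta]$, the gain of
\cite[Theorem 3.1]{qxh}. Case U gives the gain of \cite[Theorem 4.1]{qxh}. To
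see this, note that $k_{2j}-\jmath k_{2j-1}=f_j\omega^{m-j+1}$. The $j$-th pair
of gains is therefore a constant pair $(c_{2j-1},c_{2j})$ multiplied by
$\eps^{m-j}$ if $j<m$ and by $\eps$ if $j=m$, where
\[
c_{2m}-\jmath c_{2m-1}=a\omega,\qquad
\sum_{j=1}^{m-1}(c_{2j}-\jmath c_{2j-1})\vartheta^{j-1}
=\omega^2\prod_{r=1}^{m-2}(\vartheta+r\omega).
\]
These are the constants selected in \cite[Remark 4.4]{qxh}.
\end{rem}

\subsection{Lemmas}

Below, $C,C_1,C_2,\dots$ and all smallness thresholds for $\eps$ depend only on
the case and on $m,\theta,L,h$. The constant $C_\eps$ may depend on $\eps$ as
well.

\begin{lem}\label{loop}
Let $\cA=I_N\otimes A-L\otimes bk$ and $\rho=1-\eps/3$. In Cases U and D, for
all sufficiently small $\eps$ and all $t\ge0$,
\[
\|(L\otimes k)\cA^t\|\le C\sqrt\eps\,\rho^t,\qquad
\|(L\otimes I_n)\cA^t\|\le C_\eps\,\rho^t .
\]
\end{lem}

This lemma is proved in the Appendix. The next one determines the data rate.

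\begin{lem}\label{predictor}
Let $B=2^{m-1}(1+|\cos\theta|)^m$. Then $\|cAS\|\le2B-1$.
\end{lem}

\begin{IEEEproof}
Write $\det(\mu I-A)=(\mu^2-2\mu\cos\theta+1)^m=\mu^n+\sum_{j<n}\alpha_j\mu^j$.
The Cayley--Hamilton theorem gives $cA^n=-[\alpha_0,\dots,\alpha_{n-1}]\cO$,
that is, $cAS=-[\alpha_0,\dots,\alpha_{n-1}]$. Expanding the $m$-th power and
using the triangle inequality, we get
$1+\sum_j|\alpha_j|\le(2+2|\cos\theta|)^m=2B$.
\end{IEEEproof}

\subsection{Convergence analysis and data rate}

\begin{assu}\label{init}
A constant $C^*>0$ with $\|x^i(0)\|\le C^*$ for all $i$ is known.
\end{assu}

\begin{thm}\label{main}
Apply the protocol \eqref{encoder}--\eqref{gain} to the system \eqref{plant},
in Case U or Case D, with $\gamma=1-\eps/4$ and $\eps$ sufficiently small.
Suppose that Assumption \ref{init} holds, that $p_0\ge(\sqrt2+1)^{2m}C^*$ (or
just $p_0\ge C^*$ if $m=1$), and that
\begin{equation}\label{levels}
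M(t)\ge1\quad(1\le t\le2m),\qquad
M(t)\ge\lfloor B\rfloor=\big\lfloor2^{m-1}(1+|\cos\theta|)^m\big\rfloor
\quad(t>2m).
\end{equation}
Then the quantizers are never saturated, and consensus is reached at the rate
$O(\gamma^t)$. Hence $\lceil\log_2(2\lfloor B\rfloor)\rceil$ bits per message
suffice, and this number lies between $m$ and $2m$.
\end{thm}

\begin{IEEEproof}
1) Preparation. Take $\eps\le1$ so small that Lemma \ref{loop} applies and
$\sqrt2\,\gamma^{-n}\le3/2$. Put $\Delta_i=s_i-d_i$ and $e^i=\hat x^i-x^i$, so
that $\hat y_i(t)-y_i(t)=p(t-1)\Delta_i(t)$. Let $x,e,u,\Delta$ be the vectors
obtained by stacking over the agents.

Iterate \eqref{plant} from time $t-n+1$. Up to fixed linear combinations of
$u_i(t-n+1),\dots,u_i(t-1)$, the last $n$ outputs form the vector
$\cO x^i(t-n+1)$, and the present state is $A^{n-1}x^i(t-n+1)$. Hence there is
a matrix $T$, depending only on $m$ and $\theta$, such that for $t\ge n$
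\begin{equation}\label{error}
e^i(t)=S\begin{bmatrix}p(t-n)\Delta_i(t-n+1)\\ \vdots\\
p(t-1)\Delta_i(t)\end{bmatrix}
+T\begin{bmatrix}u_i(t-n+1)\\ \vdots\\ u_i(t-1)\end{bmatrix}.
\end{equation}
For $t\ge n$, \eqref{control} and \eqref{plant} also give
\begin{equation}\label{closed}
u(t)=-(L\otimes k)[x(t)+e(t)],\qquad
x(t)=\cA^{t-n}x(n)-\sum_{\tau=n}^{t-1}\cA^{t-1-\tau}(L\otimes bk)e(\tau).
\end{equation}

We prove by induction on $t\ge n$ that
\begin{equation}\label{hyp}
\|\Delta(\tau)\|\le\tfrac12\quad(1\le\tau\le t),\qquad
\|u(\tau)\|\le\eps^{1/4}p(\tau)\quad(0\le\tau<t).
\end{equation}
There is no input before time $n$. Since $\|A\|\le\sqrt2+1$, and
$\|A^\tau\|\le\sqrt2$ when $m=1$, the choice of $p_0$ gives
$\|x(\tau)\|\le\sqrt2\,p_0$ for $\tau\le n$. Thus
$|d_i(\tau)|\le\sqrt2\,\gamma^{-n}\le3/2$ for $1\le\tau\le n$, and
\eqref{unsat} yields \eqref{hyp} for $t=n$.

2) Estimation error and control input. Assume \eqref{hyp} for some $t\ge n$. By
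\eqref{error}, $\|e(\tau)\|\le C_1p(\tau)$ for $n\le\tau\le t$. Since
$\|k\|=O(\eps)$ and
$\sum_{\tau=n}^{t-1}\rho^{t-1-\tau}p(\tau)\le p(t)/(\gamma-\rho)=12p(t)/\eps$,
we have
\[
\rho^{t-n}\|x(n)\|+\sum_{\tau=n}^{t-1}\rho^{t-1-\tau}\|(L\otimes bk)e(\tau)\|
\le C_2\,p(t).
\]
Applying Lemma \ref{loop} to \eqref{closed} therefore gives
\begin{equation}\label{bounds}
\|u(t)\|\le C_3\sqrt\eps\,p(t),\qquad
\|(L\otimes I_n)x(t)\|\le C_\eps C_2\,p(t).
\end{equation}
In particular, $\|u(t)\|\le\eps^{1/4}p(t)$ as soon as $C_3\eps^{1/4}\le1$.

3) Data rate and convergence. As $cb=0$, we have $d_i(t+1)=-cAe^i(t)/p(t)$. By
\eqref{error}, \eqref{hyp} and Lemma \ref{predictor},
\[
|d_i(t+1)|\le\big(B-\tfrac12\big)\gamma^{-n}+C_4\,\eps^{1/4}.
\]
The right side does not depend on $t$, and tends to
$B-\frac12<\lfloor B\rfloor+\frac12$ as $\eps\to0$. For small $\eps$,
\eqref{levels} and \eqref{unsat} thus give $\|\Delta(t+1)\|\le\frac12$, which
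completes the induction.

Consequently \eqref{bounds} holds for all $t\ge n$. The kernel of $L$ is
spanned by $\mathbf 1_N$, so each difference $x^i(t)-x^j(t)$ is a fixed linear
function of $(L\otimes I_n)x(t)$, and is $O(\gamma^t)$. The last assertion
follows from $2^{m-1}\le B<2^{2m-1}$.
\end{IEEEproof}

\begin{rem}
Theorem \ref{main} contains Theorems 3.1 and 4.1 of \cite{qxh}. The protocol
and $\gamma$ are the same, and so are the gains, by Remark \ref{same}. Every
$p_0$ allowed there is allowed here. An integer $M\ge B-\frac12$ exceeds $B-1$,
so \eqref{old} implies $M\ge\lfloor B\rfloor$. In both papers $\eps$ must be
sufficiently small. Some inequalities for $\eps$ are listed in \cite{qxh}, but
the argument there also needs the unspecified thresholds of its Lemmas 3.1 and
4.2. We do not compare the thresholds numerically.
\end{rem}

\section{Numerical Example}\label{sec:example}

Take $m=2$ and $\theta=\pi/3$, the values simulated in \cite{qxh}. Since
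$(\mu^2-\mu+1)^2=\mu^4-2\mu^3+3\mu^2-2\mu+1$, the predictor for $t>4$ is
\[
\pi_i(t)=2\hat y_i(t-1)-3\hat y_i(t-2)+2\hat y_i(t-3)-\hat y_i(t-4).
\]
Here $B=4.5$, so both \eqref{old} and \eqref{levels} allow $M=4$, or three
bits. If instead $\cos\theta=0.55$, then $B=4.805$. Condition \eqref{old} now
asks for $M=5$, or four bits, while \eqref{levels} still allows three.

\section{Concluding Remarks}\label{sec:end}

The data rate theorem of Qiu, Xie and Hong rests on two facts. The encoder
predicts with the characteristic polynomial of the agent, and a small gain
keeps the control input negligible on the scale of the quantizer. Neither fact
requires the eigenvectors of the closed loop. For a suitable gain the second
one also holds on fixed directed networks with a spanning tree. The resulting
rate is sufficient; we make no claim that it is necessary, and switching or
noisy networks have not been considered.

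\appendix

\emph{Proof of Lemma \ref{loop}.}
1) A scalar function. Let $A_\lambda=A-\lambda bk$ and $F(w)=f(w)/w^m$. The
$j$-th block of $(\mu I-A)^{-1}b$ is $(\mu I-Q)^{-(m-j+1)}\beta^T$, and $Q$ has
the orthonormal eigenvectors $[1,\pm\jmath]^T/\sqrt2$ with eigenvalues
$\omega^{\pm1}$. So \eqref{gain} gives
\begin{equation}\label{D}
D(\mu):=1+\lambda k(\mu I-A)^{-1}b
=1+\frac\lambda2F(\mu/\omega-1)+\frac\lambda2F(\mu\omega-1).
\end{equation}
The formulas for a rank-one update of a determinant and of an inverse read
\begin{equation}\label{rankone}
\det(\mu I-A_\lambda)=D(\mu)\det(\mu I-A),\qquad
\lambda k(\mu I-A_\lambda)^{-1}b=1-\frac1{D(\mu)}.
\end{equation}
Fix $i\ge2$. In Case U let $\lambda=\lambda_i$. In Case D let $\lambda$ range
over a small disc centered at $\lambda_i$, independent of $\eps$. We claim that
for small $\eps$ the function $D$ has $n$ distinct zeros
$\mu_l\ne\omega^{\pm1}$ such that, uniformly in $\lambda$,
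\begin{equation}\label{claim}
|\mu_l|<\rho,\qquad 1/D'(\mu_l)=O(\sqrt\eps).
\end{equation}

2) The zeros. Since \eqref{D} is symmetric in $\omega$ and $\omega^{-1}$, it is
enough to find $m$ such zeros tending to $\omega$. Put $\mu=\omega(1+w)$. Then
\[
D=1+\frac\lambda2F(w)+O(\eps).
\]
Because $\omega^2\neq1$, the remainder is $\eps$ times a function that is
holomorphic in $(w,\eps,\lambda)$ for $w$ near $0$. We now substitute
$w=\eps z$ or $w=\sqrt\eps\,z$. Each substitution gives a function that is
holomorphic in $z\ne0$ and in the parameters. By the implicit function theorem
its simple zeros at $\eps=0$ continue holomorphically, and its $z$-derivative
at these zeros stays bounded away from $0$.

In Case D, the substitution $w=\eps z$ gives
\[
D=1+\frac{\lambda}{2hz^m}\prod_{r=1}^{m-1}(z+r)+O(\eps),
\]
which is $P_i(z)/(2hz^m)$ at $(\eps,\lambda)=(0,\lambda_i)$. For
$(\eps,\lambda)$ near this point there are thus $m$ distinct bounded zeros with
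$\re z\le-2/5$. At each of them,
$|\mu|=|1+\eps z|\le1-2\eps/5+O(\eps^2)$ and $1/D'(\mu)=O(\eps)$.

In Case U, the same substitution gives
\[
\eps D=\frac{\lambda}{2z^m}\prod_{r=1}^{m-2}(z+r)+O(\eps).
\]
This yields the $m-2$ zeros $z=-r+O(\eps)$, at which
$|\mu|=1-r\eps+O(\eps^2)$ and $1/D'(\mu)=O(\eps^2)$. For the remaining two, put
$\eta=\sqrt\eps$ and $w=\eta z$. Since $\sum_{r=1}^{m-2}r=H$,
\[
D=1+\frac{\lambda}{2z^2}+\eta\,\frac{\lambda(az^2+H)}{2z^3}+O(\eta^2).
\]
The simple zeros $z_0=\pm\jmath\sqrt{\lambda/2}$ continue as
$z=z_0+\eta z_1+O(\eta^2)$, and at these zeros $1/D'(\mu)=O(\eta)$. Comparing
the terms of order $\eta$ gives $2z_1=az_0^2+H=H-a\lambda/2$. As $z_0$ is
imaginary and $z_1$ is real,
\[
|\mu|^2=|1+\eta z|^2=1+\eps\Big(\frac\lambda2+2z_1\Big)+O(\eta^3)
=1+\eps\Big(H-(H+2)\frac\lambda h\Big)+O(\eta^3)\le1-2\eps+O(\eta^3),
\]
where we used $\lambda\ge h$. These two zeros differ from the previous $m-2$,
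since $|w|$ has the exact order $\sqrt\eps$. This proves \eqref{claim} in both
cases.

3) Residues. By \eqref{rankone}, the $\mu_l$ are all the eigenvalues of
$A_\lambda$, and
$\lambda k(\mu I-A_\lambda)^{-1}b=-\sum_l[D'(\mu_l)(\mu-\mu_l)]^{-1}$.
Comparing the coefficients of $\mu^{-t-1}$ at infinity, we find
\[
\lambda kA_\lambda^tb=-\sum_{l=1}^n\frac{\mu_l^t}{D'(\mu_l)}
=O(\sqrt\eps\,\rho^t),
\]
uniformly in $t\ge0$. Let $W=[b,A_\lambda b,\dots,A_\lambda^{n-1}b]$. The last
bound applies to every entry of $\lambda kA_\lambda^tW$. As $\eps\to0$, $W$
tends to the controllability matrix of $(A,b)$, so $W^{-1}$ stays bounded.
Hence, uniformly in $t$ and $\lambda$,
\begin{equation}\label{row}
\varphi_t(\lambda):=\lambda kA_\lambda^t=O(\sqrt\eps\,\rho^t).
\end{equation}

4) The network. Bring $L$ to Jordan form by a similarity, which does not depend
on $\eps$. The simple eigenvalue $0$ contributes a zero block to both matrices
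in the lemma. The other diagonal blocks of $\cA$ have the eigenvalues of the
matrices $A_{\lambda_i}$, $i\ge2$. Their spectral radii are less than $\rho$,
which gives the second estimate. In Case U, $L$ is diagonalizable and the
nonzero blocks of $(L\otimes k)\cA^t$ are the rows $\varphi_t(\lambda_i)$, so
the first estimate follows from \eqref{row}. In Case D, Jordan blocks of $L$
also produce the Taylor coefficients $\varphi_t^{(j)}(\lambda_i)/j!$, $j<N$, of
the polynomial $\varphi_t$. Since \eqref{row} holds on a fixed disc around
$\lambda_i$, Cauchy's inequalities give the same bound for these.
\hfill\IEEEQEDclosed

\end{document}
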